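# How Fresh Can a Jammed Fully Connected Gossip Network Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest average version age that a fully connected gossip network of $n$ nodes can have after static jammers cut $\tilde n$ of its links. All links, including those from the source, have the same fixed rate, and $m=\binom n2-\tilde n$ inter-node links survive. Kaswan and Ulukus proposed a greedy harmful placement, under which the age stays logarithmic for up to order $n\log n$ jammers. We find the age under the least harmful placement, up to a factor $1+o(1)$, for every $\tilde n$. In normalized units, it is asymptotic to $n^2/m$ when $n\ll m\ll n^2/\log^2n$, and to $n\log n/\sqrt{2m}$ when $m\gg n^2/\log^2 n$. At $m\sim(7+\frac52\sqrt{10})^2n^2/\log^2n$, the best surviving network changes discontinuously, from a few hubs to a clique with a sparse periphery. Spreading the jammers evenly can lose a factor of order $\log n$. We then let the network protect $p$ links in advance, and find the worst-case age under the best protection, up to constant factors, for all $p\le m$. It is $O(\log n)$ if and only if $\tilde n=O((n+p)\log n)$ and $m=\Omega(n^2)$.

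## I. Introduction

We ask how much freshness can survive in a gossip network after a given number of its links are jammed. A source holds a file that is renewed at rate $\lambda_s$, and sends it to each of $n$ nodes at rate $\lambda/n$. Every pair of nodes shares a link that carries updates at rate $\lambda/n$ in each direction. The version age of a node is the number of versions by which it trails the source, and we measure it in units of $\lambda_s/\lambda$. The average age is about $\log n$ when all links work, and $n$ when none do [2]. Each of $\tilde n$ jammers cuts one link, leaving $m=\binom n2-\tilde n$. How low can the age be, over all jammer positions? What does the best surviving network look like? If some links can be protected beforehand, how many more jammers can be withstood?

Kaswan and Ulukus [1] introduced this jamming model and asked for the most and least harmful jammer positions. For a mini-ring approximation of the jammed ring, they showed that adjacent jammers are the most harmful and equidistant jammers the least. For the fully connected network, they gave a greedy harmful placement that leaves one clique and many isolated nodes, and showed that the age under this placement is $O(\log n)$ when $\tilde n=O(n\log n)$. They did not determine the least harmful placement for this network.

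The dependence of age on topology has since received much attention; see the survey [3]. Grids, generalized rings and hypercubes are treated in [4], and random and complete bipartite graphs in [5]. Maranzatto and Michelen [6] identify age with a first passage time and determine its order on bounded-degree graphs. In these works, a node divides a fixed total rate among its neighbors, whereas the rate of a jammed link is lost. Fibich and Levin [7] prove universal bounds for the related Bass model, constraining the total influence on each node rather than the number of links. To our knowledge, the minimum age for a given number of fixed-rate links has not been determined.

In this paper, we determine this minimum $\Delta^*$ up to a factor $1+o(1)$ for every $m$, by proving a lower bound for all placements and matching it with two constructions. Up to $m\sim\beta_*^2n^2/\log^2n$, where $\beta_*=7+\frac52\sqrt{10}$, it is asymptotically optimal to attach every node to about $m/n$ hubs. Beyond this point, it is asymptotically optimal to put more than two thirds of the links in a clique and use the rest to attach the other nodes to it. Consequently, for fixed $c>1$, the largest number of jammers that can be placed while keeping the age below $c\log n$ is $(1-c^{-2}+o(1))\binom n2$. The lesson of the ring does not carry over. Leaving every node the same degree $d$ is worse than optimal by a factor $(\frac12+o(1))\log d$ when $1\ll d\ll n/\log^2n$.

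Then, we turn to worst-case jammers facing $p$ protected links. We find the resulting age up to constant factors for all feasible $p$ and $\tilde n$, which shows how far protection can raise the $n\log n$ threshold of [1]. As long as a constant fraction of the links survives, the threshold becomes order $(n+p)\log n$, and no choice of protected links does better. When $\tilde n=o(n^2)$ and $p/n\to\infty$, the age is $(1+o(1))(\log n+\frac{\tilde n}{2p})$.

## II. Preliminaries

Let $n\ge2$, and let $G$ be the graph of surviving links. All updates follow independent Poisson processes, and a node keeps the freshest version it has seen. As in [1, Sec. VII], we use the link rate $\lambda/n$. Using $\lambda/(n-1)$ instead changes each age by a factor between $1-\frac1n$ and $1$.

We write $d_v$ for the degree of $v$, $e(S)$ for the number of links inside $S$, and $e(u,S)$ for the number of neighbors of $u$ in $S$. The adjacency matrix is $A$, and its largest eigenvalue is $\rho$. We use the standard bounds $\rho\le\sqrt{2m}$ and $\rho\le\max_vd_v$. Logarithms are natural, and $H_k=\sum_{j=1}^k1/j$.

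Let $n\tau_S$ be the long-term expected version age of the freshest node in $S$. The recursion of Yates [2, Thm. 1] reads
$$1=|S|\,\tau_S+\sum_{u\notin S}e(u,S)\,(\tau_S-\tau_{S\cup\{u\}}).\tag{1}$$
The average age of the network and its minimum are
$$\Delta(G)=\sum_v\tau_v,\qquad \Delta^*=\min\{\Delta(G): G\text{ has }n\text{ nodes and }m\text{ links}\}.$$

We use the first passage representation of [6]. Give each node $u$ an independent unit exponential variable $X_u$, and each link an independent unit exponential length. Let $T_v=\min_u(X_u+\operatorname{dist}(u,v))$, where distances use these lengths. By memorylessness, exploring outward from $S$ gives a *backward chain*, which adds $u$ to the current set $S$ at rate $e(u,S)$ and is absorbed at rate $|S|$. Its mean absorption time solves (1), so $\tau_S=\mathbb E\min_{v\in S}T_v$. In particular, adding links or enlarging $S$ cannot increase $\tau_S$.

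Likewise, $I(t)=\{v:T_v\le t\}$ is a *forward chain*, which a node $v\notin I$ joins at rate $1+e(v,I)$. It satisfies
$$\Delta(G)=\int_0^\infty\big(n-\mathbb E|I(t)|\big)\,dt.\tag{2}$$

**Lemma 1.** *(a) Every node satisfies $\tau_v\ge\max\{1/(1+d_v),\,H_n/n\}$.*

*(b) If $u_1,\dots,u_j$ are distinct neighbors of $v$, where $j\ge0$, then $(j+1)\tau_v\le1+\sum_i\tau_{u_i}$.*

*(c) If $v$ lies in a subgraph of minimum degree at least $k-1$, then $\tau_v\le H_k/k$.*

**Proof:** For $S=\{v\}$, (1) gives $(1+d_v)\tau_v\ge1$. In the unjammed network, $\tau_v=H_n/n$ [1, Sec. VII-A]. This proves (a). For (b), keep only the terms $u_1,\dots,u_j$ in (1), and use $\tau_{\{v,u_i\}}\le\tau_{u_i}$.

For (c), we use the edge-counting method of [4]. Delete all links outside the subgraph, and let $a_j$ be the largest $\tau_S$ over its node sets of size $j$. The sequence $a_j$ is nonincreasing, and at least $j(k-j)$ links leave such a set. Hence, (1) gives $(k-j+1)a_j-(k-j)a_{j+1}\le1/j$ for $j<k$, and $a_k\le1/k$. Summing gives $ka_1\le H_k$. ∎

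For real $M\ge0$ and $j=\lfloor M/n\rfloor$, define
$$\Phi(M)=\frac{2n}{j+2}-\frac{M}{(j+1)(j+2)}.$$
This is the decreasing, piecewise linear function with $\Phi(jn)=n/(j+1)$. By convexity and monotonicity,
$$\frac{n^2}{n+M}\le\Phi(M)\le\frac{n^2}{M}.\tag{3}$$

## III. Lower Bounds on Age for Arbitrary Jammer Positions

The forward chain incurs two delays: it must first grow from the empty set, and it must then reach the many nodes that have few links. We bound these delays separately and show that they add.

### A. The Two Delays

Let $W(U)$ be the integral in (2) when the forward chain starts from the set $U$, so that $W(\emptyset)=\Delta(G)$. Starting from $U$ amounts to setting $X_u=0$ on $U$. Thus, enlarging $U$ cannot increase $W(U)$.

**Lemma 2.** *If $M\ge m-e(U)$ and $M>0$, then $W(U)\ge\Phi(M)-2n|U|/M$.*

**Proof:** For $v\notin U$, let $D_v$ be the number of neighbors of $v$ that are already in $I$ when $v$ joins. In a state $I$ that misses some node, the total jump rate is $\Gamma=\sum_{v\notin I}(1+e(v,I))$. The expected contribution of a visit to this state is
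$$\frac{n-|I|}{\Gamma}=\sum_{v\notin I}\frac{1+e(v,I)}{\Gamma}\cdot\frac1{1+e(v,I)}.$$
The first factor in each term is the probability that $v$ joins next. Summing over the jumps gives the identity
$$W(U)=\mathbb E\sum_{v\notin U}\frac1{1+D_v}.$$
Each link not inside $U$ is counted once, at its later endpoint, so $\sum_{v\notin U}D_v=m-e(U)\le M$. For integers $D,j\ge0$, the inequality $(D-j)(D-j-1)\ge0$ is equivalent to
$$\frac1{1+D}\ge\frac2{j+2}-\frac{D}{(j+1)(j+2)}.$$
Summing this with $j=\lfloor M/n\rfloor$ gives $W(U)\ge\Phi(M)-2|U|/(j+2)$, and $j+2\ge M/n$. ∎

The next lemma is a path count, in the spirit of spectral bounds for epidemics [8].

**Lemma 3.** *If $R\ge\rho$ and $R>0$, then $\mathbb E|I(t)|\le n(e^{Rt}-1)/R$. Moreover,*
$$\Delta(G)\ge n\,\kappa(R),\qquad \kappa(R)=\frac{(1+R)\log(1+R)-R}{R^2}.\tag{4}$$

**Proof:** If $T_v\le t$, then there is a path from $v$ to some $u$, with $k\ge0$ links, whose length plus $X_u$ is at most $t$. For a given path, this has probability at most $t^{k+1}/(k+1)!$. The number of such paths, over all $v$, is at most $\mathbf 1^{\mathsf T}A^k\mathbf 1\le nR^k$. Summing over $k$ proves the first claim. For (4), insert it in (2) and integrate over $0\le t\le\log(1+R)/R$. ∎

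**Lemma 4.** *Let $C$ be any set of nodes. If $M\ge m-e(C)$, $M>0$ and $R\ge\max\{\rho,\sqrt n\}$, then*
$$\Delta(G)\ge\frac nR\log\frac{R^2}n+\Phi(M)-1-\frac{2n(R+|C|)}M.$$

**Proof:** Take $t=\log(R^2/n)/R$. Lemma 3 gives $\mathbb E|I(t)|\le R$ and $\int_0^t\mathbb E|I(s)|\,ds\le1$. By (2) and the Markov property,
$$\Delta(G)\ge nt-1+\mathbb E\,W(I(t))\ge nt-1+\mathbb E\,W(I(t)\cup C).$$
Lemma 2 applies with the same $M$ to every set that contains $C$, which completes the proof. ∎

### B. Competition for Links

The first delay is short when $\rho$ is large, and the second is short when many links touch low-degree nodes. Next, we show that such links cannot help raise $\rho$ substantially above $\sqrt m$. A related dichotomy for graphs with $\rho>\sqrt m$ is proved by Li, Liu and Zhang [9, Thm. 1.8]. We need a different form, which tracks the links at low-degree nodes.

**Lemma 5.** *Let $m\ge1$, $0<\eta<1/16$ and $C=\{v:d_v>\eta\sqrt m\}$. Then*
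$$\rho^2\le(1+2\eta^{1/5})\,m\qquad\text{or}\qquad(1-4\sqrt\eta)\,\rho\le\sqrt{2e(C)}.$$

**Proof:** We may assume $\rho^2\ge m$. Let $y\ge0$ be an eigenvector for $\rho$ whose largest entry is $y_v=1$.

First, suppose $\|y\|^2\le\sqrt{\eta m}$. The set $Z=\{u:y_u\ge\eta^{1/5}\}$ has at most $\eta^{1/10}\sqrt m$ nodes, so $e(Z)\le\eta^{1/5}m$. Since $(A^2)_{vw}\le d_w$,
$$\rho^2=(A^2y)_v\le\sum_wd_wy_w=\sum_{\text{links }uw}(y_u+y_w)\le(1+\eta^{1/5})m+e(Z).$$
This gives the first alternative.

Next, suppose $\|y\|^2>\sqrt{\eta m}$. The eigenvalue equation gives $y_u\le d_u/\rho$, and hence
$$\sum_{u\notin C}y_u^2\le\frac{\eta\sqrt m}{\rho^2}\sum_ud_u\le2\eta\sqrt m\le2\sqrt\eta\,\|y\|^2.$$
The links inside $C$ contribute at most $\sqrt{2e(C)}\,\|y\|^2$ to $y^{\mathsf T}Ay=\rho\|y\|^2$. The other links contribute at most
$$2\sum_{u\notin C}y_u(Ay)_u=2\rho\sum_{u\notin C}y_u^2\le4\sqrt\eta\,\rho\|y\|^2.$$
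This gives the second alternative. ∎

When $m/n\to\infty$, we define
$$\Lambda=\frac{n\log(m/n)}{\sqrt m},\qquad\eta=\big(\log(m/n)\big)^{-1/3}.$$
Note that $\Lambda\to\infty$ and $\eta\to0$. Let $\chi(G)$ be the fraction of the links of $G$ that have an endpoint of degree at most $\eta\sqrt m$.

**Lemma 6.** *Let $m/n\to\infty$. Uniformly over all $G$ with $m$ links, and with $x=\max\{\chi(G),\eta\}$,*
$$\Delta(G)\ge\Phi(xm)+\frac{\Lambda}{\sqrt{\max\{1,2(1-x)\}}}-o(\Lambda).\tag{5}$$

**Proof:** Apply Lemma 4 with the set $C$ of Lemma 5, $M=xm$ and $R=\max\{\rho,\sqrt m\}$. We have $|C|\le2\sqrt m/\eta$, $R\le\sqrt{2m}$ and $M\ge\eta m$. The two subtracted terms are therefore $O(n/(\eta^2\sqrt m))=O(\eta\Lambda)$.

Since $R^2\ge m$, the first term is at least $\Lambda\sqrt m/R$. Finally, $e(C)=(1-\chi(G))m$ and $|x-\chi(G)|\le\eta$, so Lemma 5 gives $R^2\le(1+o(1))\,m\max\{1,2(1-x)\}$. ∎

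## IV. Two Favorable Jammer Positionings

Each construction below uses at most $m$ links. The remaining links may be placed anywhere, since they cannot increase the age.

### A. The Hub Network

**Lemma 7.** *Suppose that $G$ contains the complete bipartite graph $K_{r,N}$, where $1\le r\le N$. With $L=4+\log(r+1)$, every node $h$ on the side of size $r$ satisfies*
$$\tau_h\le\frac{L+8\sqrt L}{\sqrt{rN}}.$$

**Proof:** Delete all other links. Let $(a,b)$ count the nodes of the backward chain on the sides of sizes $r$ and $N$. The chain starts at $(1,0)$. The coordinates increase at rates $b(r-a)$ and $a(N-b)$, and absorption occurs at rate $a+b$. Put
$$\omega=\sqrt{rN},\qquad s=\sqrt{r/N}\le1,\qquad\varepsilon=L^{-1/2}\le\tfrac12,\qquad w=a+sb.$$
We use three phases. Suppressing absorption in the first two can only increase the absorption time.

The first phase lasts until $w\ge\varepsilon r$. During it, $a<\varepsilon r$ and $b<\varepsilon\omega\le\varepsilon N$, so the drift of $w$ is
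$$b(r-a)+sa(N-b)\ge(1-\varepsilon)(br+saN)=(1-\varepsilon)\,\omega w.$$
The function $f(w)=\log w-2/w$ is increasing and concave, and $f'(w+1)\ge1/w$ for $w\ge1$. The jumps of $w$ are at most $1$, so $f(w)$ has drift at least $(1-\varepsilon)\omega$. The phase ends with $w\le r+1$, so $f$ increases by at most $L$. By Dynkin's formula, the mean duration is at most $L/((1-\varepsilon)\omega)$.

The second phase lasts until $b\ge\varepsilon\omega/2$. If this does not already hold, then $a\ge\varepsilon r/2$. In that case, $b$ increases at rate at least $(\varepsilon r/2)(N/2)=\varepsilon\omega^2/4$ throughout the phase. At most $\lceil\varepsilon\omega/2\rceil\le\omega$ increases are needed, so the mean duration is at most $4/(\varepsilon\omega)$.

In the third phase, absorption occurs at rate at least $\varepsilon\omega/2$, which takes mean time at most $2/(\varepsilon\omega)$. Adding the three bounds and using $1/(1-\varepsilon)\le1+2\varepsilon$ completes the proof. ∎

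Write $m=rn+q$ with $0\le q<n$, and let $N=n-r-1$. Since $r\le(n-1)/2$, we have $N\ge(n-1)/2\ge r$. The *hub network* has $r$ hubs, each joined to the same $N$ leaves, and one further node $h_0$ joined to $q'=\min\{q,N\}$ of these leaves.

Let $\theta$ be the bound of Lemma 7 for the hubs, with $\theta=0$ if $r=0$. Lemma 7 applied to the star at $h_0$ gives $q'\tau_{h_0}=O(\sqrt n)$. Also, $\tau_{h_0}\le1$. Applying Lemma 1(b) to each leaf gives
$$\begin{aligned}\Delta&\le\frac{N-q'}{r+1}+\frac{q'}{r+2}+n\theta+1+\frac{q'\tau_{h_0}}{r+2}\\&\le\Phi(m)+n\theta+1+O\Big(\frac{\sqrt n}{r+2}\Big),\end{aligned}\tag{6}$$
because $\Phi(m)=\frac{n-q}{r+1}+\frac q{r+2}$. The last term is absent when $q=0$.

### B. The Core Network

For $0<x\le\frac12$, let $k=\lfloor\sqrt{2(1-x)m}\rfloor$ and $r=\lfloor xm/n\rfloor$, so that $r\le k\le n$. The *core network* consists of a clique of $k$ nodes, with every other node joined to $r$ nodes of the clique. It has at most $k^2/2+nr\le m$ links. Lemma 1(c) for the clique and Lemma 1(b) for the other nodes give
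$$\Delta\le\frac{n}{r+1}+\frac{nH_k}k\le\frac{n^2}{xm}+\frac{nH_k}k.\tag{7}$$

## V. Minimum Average Age with Jammers

**Theorem 1.** *For all $n\ge2$ and $0\le m\le\binom n2$, with an absolute implied constant,*
$$\Phi(m)\le\Delta^*\le\Phi(m)+O\Big(\frac{n\log(2+m/n)}{\sqrt{n+m}}\Big).$$
*In particular, $\Delta^*=(1+o(1))\Phi(m)$ if $m=o(n^2/\log^2n)$. If $m\le n/2$, then $\Delta^*=n-m/2$ exactly.*

**Proof:** The case $m=0$ is immediate. Otherwise, the lower bound is Lemma 2 with $U=\emptyset$, and the upper bound is (6). The asymptotic statement follows from (3). A matching of $m\le n/2$ links has age $(n-2m)+2m\cdot\frac34=n-m/2=\Phi(m)$. ∎

The next theorem covers all remaining values of $m$. It also identifies the second-order term in Theorem 1 when $m/n\to\infty$.

**Theorem 2.** *If $m/n\to\infty$, then $\Delta^*=\min\{\Delta^h,\Delta^c\}+o(\Lambda)$, where*
$$\Delta^h=\Phi(m)+\Lambda,\qquad\Delta^c=\min_{0<x\le1/2}\Big[\frac{n^2}{xm}+\frac{\Lambda}{\sqrt{2(1-x)}}\Big].$$

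**Proof:** Let $\beta=m\Lambda/n^2=(\sqrt m/n)\log(m/n)$. By (3), $\Delta^h\le(1+\beta)n^2/m$. If $\beta$ is bounded away from zero, then $m=\Omega(n^2/\log^2n)$. In that case, $\log(m/n)\sim\log n$, and (3) gives, uniformly for $\eta\le x\le1$,
$$\Phi(xm)\ge\frac{n^2}{xm}-\frac{n^3}{(xm)^2}=\frac{n^2}{xm}-o(1).\tag{8}$$
It suffices to treat each case below along a subsequence.

For the lower bound, take any $G$ and let $x$ be as in Lemma 6.

- If $x\ge\frac12$, then (5) is at least $\Delta^h-o(\Lambda)$, since $\Phi$ is decreasing.
- If $x<\frac12$ and $\beta\le\frac12$, then for $m\ge6n$ we have $\Phi(xm)\ge\frac{n^2}{n+m/2}\ge\frac{3n^2}{2m}\ge\Delta^h$.
- If $x<\frac12$ and $\beta>\frac12$, then (5) and (8) give $\Delta(G)\ge\Delta^c-o(\Lambda)$.

For the upper bound, first suppose $\Delta^h\le\Delta^c$. Taking $x=\frac14$ shows that $\Delta^c\le(4+0.82\beta)n^2/m$, which is less than $\Lambda$ if $\beta>25$. Hence $\beta\le25$, and so $m=o(n^2)$. In the hub network, we then have $rN\sim m$ and $L+8\sqrt L\sim\log(m/n)$. Thus $n\theta\sim\Lambda$, and (6) is $\Delta^h+o(\Lambda)$.

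Next, suppose $\Delta^c<\Delta^h$. Since $\Delta^c\ge2n^2/m$, we have $\beta>1$. Use the core network with the minimizing $x$. Here $k\sim\sqrt{2(1-x)m}$ and $H_k\le1+\log n\sim\log(m/n)$. Thus (7) is at most $\Delta^c+o(\Lambda)$. ∎

The change from one construction to the other is abrupt, and it affects every nearly optimal placement.

**Theorem 3.** *Let $\beta_*=7+\frac52\sqrt{10}$.*

*(a) Suppose $m\sim\beta_0^2\,n^2/\log^2n$, where $\beta_0>0$ is fixed. Then*
$$\Delta^*\sim\frac{n^2}m\min_{0<x\le1}g(x),\qquad g(x)=\frac1x+\frac{\beta_0}{\sqrt{\max\{1,2(1-x)\}}}.$$
*Let $G$ be any sequence of networks with $m$ links and $\Delta(G)\sim\Delta^*$. If $\beta_0<\beta_*$, then $\chi(G)\to1$. If $\beta_0>\beta_*$, then $\chi(G)\to x_0$, where $x_0$ solves $(2(1-x_0))^{3/2}=\beta_0x_0^2$ and satisfies $x_0<2\sqrt{10}-6<\frac13$.*

*(b) If $m\log^2n/n^2\to\infty$, then $\Delta^*\sim n\log n/\sqrt{2m}$.*

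**Proof:** In (a), $\beta\to\beta_0$, and the minimum of $g$ on $[\frac12,1]$ is $g(1)=1+\beta_0$. The formula for $\Delta^*$ thus follows from Theorem 2.

For $x<\frac12$, put $z=\sqrt{2(1-x)}\in(1,\sqrt2)$. Then $g(x)-g(1)$ has the same sign as $\psi(z)-\beta_0$, where
$$\psi(z)=\frac{z^3}{(2-z^2)(z-1)},\qquad\frac{\psi'(z)}{\psi(z)}=\frac{z^2+4z-6}{z(2-z^2)(z-1)}.$$
The minimum of $\psi$ is attained at $z=\sqrt{10}-2$, that is, at $x=2\sqrt{10}-6$, and it equals $\beta_*$. Hence, for $\beta_0<\beta_*$, the unique minimizer of $g$ is $1$.

For $\beta_0>\beta_*$, the minimizer lies in $(0,\frac12)$, where $g$ is strictly convex. It is therefore unique and solves $(2(1-x))^{3/2}/x^2=\beta_0$. The left side decreases in $x$ and equals $\beta_*$ at $x=2\sqrt{10}-6$, which gives the bound on $x_0$.

If $\Delta(G)\sim\Delta^*$, then (5) and (8) show that $g(\max\{\chi(G),\eta\})\to\min g$. The function $g$ is continuous and tends to infinity at $0$, so $\chi(G)$ converges to its unique minimizer.

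In (b), $\beta\to\infty$ and $\log(m/n)\sim\log n$. Then $\Delta^c\sim\Lambda/\sqrt2$, while $\Delta^h\ge\Lambda$. ∎

For $m\sim\gamma\binom n2$ with fixed $0<\gamma<1$, Theorem 3(b) gives $\Delta^*\sim\gamma^{-1/2}\log n$. Since $\Delta^*$ is nonincreasing in $m$, this yields the count $(1-c^{-2}+o(1))\binom n2$ stated in the introduction.

In this regime, the optimal $x$ tends to zero, so the core network differs from the greedy network of [1] in only $o(m)$ links. Moving a vanishing fraction of the jammers thus takes the age from order $n$ to its asymptotic minimum. Spreading them evenly does not achieve this minimum.

**Corollary 1.** *Let $d=2m/n\to\infty$, and suppose that the minimum and maximum degrees of $G$ are both asymptotic to $d$. Then $\Delta(G)\sim n\log d/d$. Consequently, $\Delta(G)/\Delta^*\sim\frac12\log d$ if $d=o(n/\log^2n)$, and $\Delta(G)/\Delta^*\to\gamma^{-1/2}$ if $d\sim\gamma n$ with fixed $\gamma>0$.*

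**Proof:** The lower bound on $\Delta(G)$ is (4), with $R$ the maximum degree. The upper bound is Lemma 1(c). The ratios follow from Theorems 1 and 3(b). ∎

## VI. Fully Connected Network with Protected Links

We now let the network choose a set $P$ of $p\le m$ links that cannot be jammed. The jammers see $P$ and then take the most harmful positions. The resulting age is
$$V=\min_{|P|=p}\ \max_{G\supseteq P,\ G\text{ has }m\text{ links}}\Delta(G).$$
The case $p=0$ is the setting of [1], and $p=m$ gives $V=\Delta^*$.

**Theorem 4.** *Let $\nu=\sqrt p+m/n$. For all $n\ge2$ and $0\le p\le m=\binom n2-\tilde n$, with absolute implied constants,*
$$V=\Theta\Big(\frac{\tilde n}{n+p}+\frac{n\log(2+\nu)}{1+\nu}\Big).$$
*In particular, $V=O(\log n)$ if and only if $\tilde n=O((n+p)\log n)$ and $m=\Omega(n^2)$.*

**Proof:** We give two attacks against an arbitrary $P$. The first selects the $s=\lfloor\tilde n/n\rfloor$ nodes with the fewest protected links and jams all their unprotected links. Any remaining jammers are placed on other unprotected links. The selected nodes are left with average degree at most $2p/n$. Lemma 1(a) and convexity give
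$$V\ge\frac{sn}{n+2p}+\frac{(n-s)H_n}n.\tag{9}$$
Since $sn\ge\tilde n-n$ and $V\ge1$, we have $V=\Omega(\tilde n/(n+p))$.

For the second attack, arrange the nodes on a cycle, and let $Q$ join all pairs at cyclic distance at most $\lceil m/n\rceil$. Then $Q$ has at least $m$ links and maximum degree at most $2m/n+2$. The jammers leave a graph $G$ with $m$ links and $P\subseteq G\subseteq P\cup Q$. Its largest eigenvalue is at most $\sqrt{2p}+2m/n+2\le2\nu+2$. By (4),
$$V\ge n\kappa(2\nu+2)=\Omega\Big(\frac{n\log(2+\nu)}{1+\nu}\Big).$$

For the upper bound, protect all links at $r=\lfloor p/n\rfloor$ hubs, and choose the rest of $P$ arbitrarily. Note that $n(r+1)\ge(n+p)/2$. Let $G\supseteq P$ have $m$ links.

First, suppose $\tilde n\le n^2/32$, so that $\nu=\Theta(n)$. Let $Z$ be the set of nodes with more than $n/4$ jammed links. Then $|Z|\le8\tilde n/n\le n/4$, and $G-Z$ has minimum degree at least $n/2-1$. By Lemma 1(c), $\tau_v=O(\log n/n)$ outside $Z$. The hubs are outside $Z$, so Lemma 1(b) gives $\tau_v\le\frac1{r+1}+O(\log n/n)$ on $Z$. Hence $\Delta(G)=O(\frac{\tilde n}{n+p}+\log n)$, as required.

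Next, suppose $\tilde n>n^2/32$, so that $\frac n{r+1}=O(\frac{\tilde n}{n+p})$. If $r=0$, the bound $\Delta(G)\le n$ suffices. Otherwise, let $\tau$ be the largest value of $\tau_h$ over the hubs. Lemma 1(b) gives $\Delta(G)\le\frac n{r+1}+n\tau$, and we bound $\tau$ in two ways.

Since $r(n-r)\ge p/4$, Lemma 7 gives $\tau=O(\log(2+p)/\sqrt p)$. Also, repeatedly deleting nodes of degree less than $m/n$ leaves a nonempty subgraph of minimum degree at least $k-1$, where $k=\lceil m/n\rceil+1$. Each hub has at least $k-1$ neighbors in this subgraph, so Lemma 1(b) and (c) give $\tau\le(1+H_k)/k$. Using the first bound if $\sqrt p\ge m/n$, and the second otherwise, gives $\tau=O(\log(2+\nu)/(1+\nu))$.

Finally, $n\log(2+\nu)/(1+\nu)=O(\log n)$ exactly when $\nu=\Omega(n)$. Since $m/n\le\nu\le2\sqrt m$, this is equivalent to $m=\Omega(n^2)$. ∎

When a vanishing fraction of the links is jammed, we can also find the constant. Here we protect an expander instead of hubs. We use the following known result: for $3\le d\le n/2$ with $nd$ even, and $n$ large, there is a $d$-regular graph on $n$ nodes whose nontrivial adjacency eigenvalues are all $O(\sqrt d)$ in absolute value. A uniformly random regular graph has this property with high probability, by [10] for $d\le n^{2/3}$ and by [11] for larger $d$.

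**Theorem 5.** *If $\tilde n=o(n^2)$, $p\le m$ and $p/n\to\infty$, then*
$$V=(1+o(1))\Big(\log n+\frac{\tilde n}{2p}\Big).$$

**Proof:** The lower bound is (9), where now $s=o(n)$. For the upper bound, let $d$ be the largest even integer not exceeding $\min\{2p/n,n/2\}$. Let $P$ contain a $d$-regular graph as above, with adjacency matrix $A_0$. Fix any $G\supseteq P$ with $m$ links, and put
$$\varepsilon=\max\{(\tilde n/n^2)^{1/3},(\log n)^{-1/2}\}\to0.$$

Let $Z_1$ and $Z$ be the sets of nodes with more than $\varepsilon n$ and more than $(1-\varepsilon)n$ jammed links, respectively. For large $n$, we have $Z\subseteq Z_1$ and $|Z_1|\le2\varepsilon^2n$. The graph $G-Z_1$ has minimum degree $(1-o(1))n$, and each node of $Z_1\setminus Z$ has at least $\varepsilon n/2$ neighbors in it. Lemma 1(b) and (c) give
$$\tau_0:=\max_{v\notin Z}\tau_v\le\frac2{\varepsilon n}+(1+o(1))\frac{\log n}n=(1+o(1))\frac{\log n}n.$$
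Each node of $Z$ has at least $(1-\varepsilon-2\varepsilon^2)n$ jammed links leaving $Z$. Hence $|Z|\le(1+o(1))\tilde n/n=o(n)$.

Let $\sigma_v=\max\{\tau_v-\tau_0,0\}$, which vanishes outside $Z$, and let $\Sigma=\sum_v\sigma_v$. Lemma 1(b), applied to the $d$ expander neighbors of $v$, gives $d\sigma_v\le1+(A_0\sigma)_v$. Multiplying by $\sigma_v$ and summing gives
$$d\|\sigma\|^2\le\Sigma+\frac dn\Sigma^2+O(\sqrt d)\,\|\sigma\|^2.$$
By the Cauchy–Schwarz inequality, $\Sigma^2\le|Z|\,\|\sigma\|^2$, so the last two terms are $o(d)\|\sigma\|^2$. Using the same inequality again gives $\Sigma\le(1+o(1))|Z|/d$. Therefore,
$$\Delta(G)\le n\tau_0+\Sigma\le(1+o(1))\Big(\log n+\frac{\tilde n}{nd}\Big).$$
If $2p/n\le n/2$, then $nd\sim2p$. Otherwise, $\tilde n/(nd)=o(1)$. This completes the proof. ∎

## VII. Numerical Results

The values in this section are evaluations of the formulas above, not simulations. Table I compares the two constructions at $n=10^6$ and $m=10^8$ only through the hub network, since this point lies far below the transition. It shows that the advantage of hubs over evenly spread jammers is already present at finite size.

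**Table I.** Average age for $n=10^6$ and $m=10^8$.

| Jammer placement | Average age | Justification |
|---|---|---|
| Any placement | $>9{,}900$ | Theorem 1 |
| Hub network | $<13{,}200$ | Eq. (6) |
| Any 200-regular surviving network | $>21{,}600$ | Eq. (4) |
| Greedy placement of [1] | $>985{,}000$ | Number of isolated nodes |

Table II shows the transition of Theorem 3. This is a large-network effect, since $\beta_*^2n^2/\log^2n$ falls below $\binom n2$ only when $n$ exceeds $10^9$.

**Table II.** Limiting values, with ages in units of $n^2/m$.

| $\beta_0$ | $\Delta^h$ | $\Delta^c$ | Best $x$ in the core network |
|---|---|---|---|
| 8.22 | 9.22 | 10.00 | 0.400 |
| $\beta_*\approx14.91$ | 15.91 | 15.91 | 0.325 |
| 29.39 | 30.39 | 28.00 | 0.250 |
| 241.50 | 242.50 | 190.00 | 0.100 |

## VIII. Conclusion

We determined the least harmful effect of $\tilde n$ static jammers on a fully connected gossip network with fixed link rates, up to a factor $1+o(1)$, for every $\tilde n$. The surviving links must both accelerate the early spread of an update and reach the low-degree nodes. Competition between these two tasks produces a discontinuous transition from hubs to a clique with a sparse periphery. We then showed that $p$ protected links raise the tolerance to worst-case jamming from order $n\log n$ to order $(n+p)\log n$, provided that a constant fraction of the links survives, and that this cannot be improved. We have not identified the exact minimizing networks for $m>n/2$, nor the sharp constant in Theorem 4 over its whole range.

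## References

[1] P. Kaswan and S. Ulukus, "How robust are timely gossip networks to jamming attacks?" arXiv:2303.11310.

[2] R. D. Yates, "The age of gossip in networks," in *IEEE ISIT*, 2021.

[3] P. Kaswan, P. Mitra, A. Srivastava, and S. Ulukus, "Age of information in gossip networks: A friendly introduction and literature survey," arXiv:2312.16163.

[4] A. Srivastava and S. Ulukus, "Network connectivity–information freshness tradeoff in information dissemination over networks," arXiv:2405.19310.

[5] T. J. Maranzatto, "Age of gossip in random and bipartite networks," arXiv:2401.11580.

[6] T. J. Maranzatto and M. Michelen, "Age of gossip from connective properties via first passage percolation," arXiv:2409.12710.

[7] G. Fibich and T. Levin, "Universal bounds for spreading on networks," arXiv:2312.05450.

[8] A. Ganesh, L. Massoulié, and D. Towsley, "The effect of network topology on the spread of epidemics," in *IEEE INFOCOM*, 2005.

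[9] Y. Li, H. Liu, and S. Zhang, "More on Nosal's spectral theorem: Books and 4-cycles," arXiv:2508.14366.

[10] N. Cook, L. Goldstein, and T. Johnson, "Size biased couplings and the spectral gap for random regular graphs," *Annals of Probability*, vol. 46, 2018.

[11] K. Tikhomirov and P. Youssef, "The spectral gap of dense random regular graphs," *Annals of Probability*, vol. 47, 2019.
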